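# Moving the Implicit Bias from the Optimizer to the Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, a suitable steepest descent method finds a classifier that is maximally robust to any given norm-bounded attack. We determine when the same guarantee can be obtained by changing only the architecture. For every semialgebraic norm, we construct a seven-layer linear network with skip connections and a single initialization. From it, ordinary gradient descent with a small constant step size attains maximal robustness on every separable dataset. No regularizer is used and no convergence assumption is made. Conversely, if gradient flow on a linear network of any depth attains maximal robustness on every separable dataset, then the norm is semialgebraic. In particular, such an architecture exists for $\ell_q$ attacks exactly when $q$ is rational or infinite. We give small explicit networks that reproduce the implicit bias of sign descent and of spectral descent. For $\ell_p$ margins with rational $p$, we also give networks without skip connections.

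## 1 Introduction

Many linear classifiers fit a separable dataset, and the training procedure decides which one is found. Gradient descent maximizes the Euclidean margin [1], and steepest descent with respect to another norm maximizes the margin in that norm [2]. Faghri et al. [3] turned such results into robustness guarantees, using the fact that a maximum margin classifier is maximally robust to attacks bounded in the dual norm. They showed that both the optimizer and the architecture select a threat model. Sign gradient descent defends against $\ell_1$ attacks, while gradient descent on a two-layer linear convolutional network defends against Fourier-$\ell_\infty$ attacks.

These two choices are not equally well understood. Every norm has its optimizer. For architectures, the norms known to be selected by gradient descent are essentially the Euclidean norm and norms of $\ell_1$, group or nuclear type, and many results give only stationary points [4, 5, 6]. We know of no linear network on which gradient descent has been shown to maximize the $\ell_p$ margin for a single $p\in(1,\infty)$ other than $2$.

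This leaves an inverse problem: *which norms can be the implicit bias of ordinary gradient descent on a finite network?* Versions of it have been studied for smooth reparametrizations [7, 8, 9]. The most general answer so far uses a map supplied by Nash's embedding theorem, which is not a finite network [8]. The related design problem for representation costs [10] concerns global minimizers of the parameter norm, which gradient descent need not find [11].

We solve the inverse problem for linear networks with weight sharing and skip connections. Every semialgebraic norm is the implicit bias of gradient descent, and of gradient flow, on a network of depth seven (Theorem 3.1). No other norm is the implicit bias of gradient flow at any depth (Theorem 4.1). For rational $\ell_p$ norms, gradient flow does not need skip connections (Theorem 3.5).

Both directions use the duality between margins and attacks. The normalized loss gradient is an attack that defeats every linear classifier, so its size is at least the optimal robust radius. We design a network that converts this fact into a sharp lower bound on the Euclidean gradient. For the converse, we design a dataset for each dual pair of an attack and a classifier, and show that all these pairs lie in one semialgebraic set of the same dimension.

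## 2 The Loss Gradient Is an Attack

Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ be a dataset and put $z_i=y_ix_i$. It is *separable* if some $w$ has $\langle w,z_i\rangle>0$ for all $i$. Weights are measured in a norm $\|\cdot\|$ and attacks in its dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Maximally Robust Linear Classifiers

**Lemma 2.1** (Robustness equals margin [12, §12], [3]). *If $w$ separates the data, then*
$$\sup\{\varepsilon \mid y_i\langle w,x_i+\delta\rangle>0\ \ \forall i,\ \|\delta\|_*\le\varepsilon\}=\varepsilon(w):=\frac{\min_i\langle w,z_i\rangle}{\|w\|}.$$

A classifier is *maximally robust* if it attains $\varepsilon^*=\max_{w\ne0}\varepsilon(w)$. We train with the exponential loss and write
$$\mathcal L(w)=\sum_i e^{-\langle w,z_i\rangle},\qquad A(w)=-\log\mathcal L(w).$$

**Lemma 2.2** (The gradient as an attack). *For separable data, $\delta=\nabla A(w)$ is a convex combination of the $z_i$, and*
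$$\|\delta\|_*\ge\varepsilon^*,\qquad A(w)\le\min_i\langle w,z_i\rangle\le\langle\delta,w\rangle\le A(w)+\log n. \tag{1}$$

*Proof.* We have $\delta=\sum_i q_iz_i$, where $q_i=e^{A(w)-\langle w,z_i\rangle}$ is a probability vector. Since $\sum_iq_i(z_i-\delta)=0$, no linear classifier is correct on all the points $x_i-y_i\delta$. Lemma 2.1 gives $\|\delta\|_*\ge\varepsilon^*$. The other inequalities follow from $q_i\le1$ and $\langle\delta,w\rangle=A(w)-\sum_iq_i\log q_i$. ∎

### 2.2 Linear Networks

**Definition 2.1** (Linear network). An $L$-layer linear network computes $W_L(\theta)\cdots W_1(\theta)x=\langle F(\theta),x\rangle$. Each $W_l(\theta)$ is a fixed matrix, the *skip connection*, plus a matrix that depends linearly on the parameters $\theta$.

The map $F$ is polynomial of degree at most $L$, and every such polynomial map arises. To see this, let the first $L-1$ layers send their input $v$ to $v\otimes(1,\theta)$, and let the last layer form the required combination of monomials. A homogeneous $F$ needs no skip connections.

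Sharing $\theta$ between layers is only a convenience. To give each layer its own parameters, use the symmetric multi-affine map $T$ with $T(\theta,\dots,\theta)=F(\theta)$. Layers that are initialized equally remain equal under gradient descent, and follow gradient descent for $F$ with the step size divided by $L$.

We consider gradient flow $\dot\theta=-\nabla(\mathcal L\circ F)(\theta)$ and gradient descent $\theta_{t+1}=\theta_t-\eta\nabla(\mathcal L\circ F)(\theta_t)$. In both cases we write $w_t=F(\theta_t)$.

**Definition 2.2** (Implicit robustness). A network is *implicitly robust* to $\|\cdot\|_*$ attacks if, for every separable dataset, gradient flow from some initialization satisfies $\mathcal L(w_t)\to0$ and $\varepsilon(w_t)\to\varepsilon^*$.

**Definition 2.3** (Semialgebraic and Nash maps). A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. It is *Nash* if it is also infinitely differentiable.

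Semialgebraic norms include polyhedral norms, $\ell_p$ and Schatten norms with rational or infinite exponent, and their Fourier versions. The class is closed under duality, sums and maxima.

## 3 Implicit Robustness of Architectures

### 3.1 Gradient Descent on Seven Layers

**Theorem 3.1** (Every semialgebraic norm is an implicit bias). *Let $\|\cdot\|$ be a semialgebraic norm on $\mathbb R^d$. There are a seven-layer linear network, an initialization $\theta_0$ and an exponent $\alpha>0$, all independent of the data, with the following property. For every separable dataset there is $\eta_0>0$ such that gradient descent from $\theta_0$ with any constant step size $\eta\in(0,\eta_0]$ satisfies*
$$\mathcal L(w_t)=O(1/t),\qquad \varepsilon(w_t)\ge\varepsilon^*-O\big((\log t)^{-\alpha}\big).$$
*Gradient flow satisfies the same bounds. In particular, every limit point of $w_t/\|w_t\|$ is maximally robust to $\|\cdot\|_*$ attacks.*

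The proof is in Appendix A. The network writes $w\approx ru$, with a large scale $r$ and a bounded direction $u$. A large change of $w$ in direction needs only a small change of $u$, so almost all the length of the training path is spent on increasing $r$. If $u$ stays on a smoothed unit sphere of $\|\cdot\|$, then Euclidean path length measures $\|w\|$. The difficulty is to impose this constraint using only a polynomial of fixed degree, while the smoothing vanishes as training proceeds.

### 3.2 The Construction

We first encode a smoothed norm by quadratic equations.

**Lemma 3.2** (Smoothing). *For every semialgebraic norm there are a Nash map $H:\mathbb R^d\to\mathbb R^k$ and a polynomial map $g:\mathbb R^d\times\mathbb R^k\to\mathbb R^k$ of degree at most two such that, for all $\xi$,*
$$g(\xi,H(\xi))=0,\qquad J(\xi):=\partial_hg(\xi,H(\xi))\ \text{is invertible}.$$
*Moreover, the first coordinate $\rho=H_1$ satisfies, for a constant $C$,*
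$$\rho(\xi)\ge\|\xi\|,\qquad\|\nabla\rho(\xi)\|_*\le1,\qquad\langle\nabla\rho(\xi),\xi\rangle\ge\rho(\xi)-C. \tag{2}$$

The proof is in Appendix A.1. Continuous semialgebraic functions on $\mathbb R^d$ grow at most polynomially [13, §2.6]. We can therefore fix $\kappa\ge1$ with
$$|H(\xi)|+|J(\xi)^{-1}|\le C(1+|\xi|)^\kappa .$$
Choose $M=2^j\ge8\kappa+4$, and then a large constant $\lambda$. The parameters are
$$\theta=(u,\xi,h,s_0,\dots,s_j)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^k\times\mathbb R^{j+1}.$$
Write $\sigma=s_0$ and $r=s_j$, and collect the constraints in the residual
$$E(\theta)=\big(\xi-\sigma u,\ \ g(\xi,h),\ \ \sigma-h_1-\lambda,\ \ s_1-s_0^2,\ \dots,\ s_j-s_{j-1}^2\big).$$
The network is
$$F(\theta)=r\,u\,\chi(\theta),\qquad\chi(\theta)=1-r|E(\theta)|^2. \tag{3}$$
It has degree seven. The initialization $\theta_0$ is $u=\xi=0$, $h=H(0)$, $s_0=\rho(0)+\lambda$ and $s_i=s_{i-1}^2$. Thus $F(\theta_0)=0$ and $\chi(\theta_0)=1$.

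The gate $\chi$ vanishes on the wall of a thin tube around the constraints. On that wall the loss equals its initial value, so a path of decreasing loss cannot reach it. Repeated squaring makes the smoothing scale $1/\sigma\approx r^{-1/M}$ shrink much more slowly than the width of the tube.

**Lemma 3.3** (Geometry of the tube). *If $\lambda$ is large enough, there is an open set $\Omega\ni\theta_0$ on which $r\ge1$ and $0<\chi\le1$, and on whose boundary $F=0$. With $\alpha=1/M$, there is a constant $C$ such that for all $\theta\in\Omega$ and $\delta\in\mathbb R^d$,*
$$\|F\|\le r\chi, \tag{4}$$
$$|DF^\top\delta|\ge\frac{\chi\,\|\delta\|_*}{1+Cr^{-\alpha}}, \tag{5}$$
$$|DF^\top\delta|\ge\frac{(1-\chi)\,|\langle\delta,F\rangle|}{C\,r^{5/8}}. \tag{6}$$

The proof is in Appendix A.2. Late in training, (1) and (5) show that $A$ grows at rate nearly $\varepsilon^*$ per unit of path length when $\chi$ is close to one. Inequality (6) shows that it grows at least this fast otherwise. By (4), $\|w\|$ is at most the path length plus a constant. The ratio of these two quantities gives Theorem 3.1.

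### 3.3 Networks without Skip Connections

For $\ell_p$ margins there is also a homogeneous construction. It is therefore a linear tensor network in the sense of [5]. We use the following result.

**Theorem 3.4** (Lyu and Li [14], Ji and Telgarsky [6]). *Let $F$ be a homogeneous polynomial map of degree $L\ge1$. If gradient flow reaches $\mathcal L<1$, then $|\theta_t|\to\infty$, the direction $\theta_t/|\theta_t|$ converges, and $A(w_t)/|\theta_t|^L$ has a positive limit.*

Let $p=a/b$ with integers $a\ge b\ge2$, and put $m=(2d)^{a-1}$. For $\theta=(u,s)\in\mathbb R^{2d}\times\mathbb R$, define
$$F_i(\theta)=\big(u_i^{2b}-u_{d+i}^{2b}\big)\Big(|\theta|^{2a}-\sum_{j=1}^{2d}u_j^{2a}\Big)^m,\qquad i=1,\dots,d. \tag{7}$$

**Theorem 3.5** (Homogeneous networks for $\ell_p$ margins). *Let $1/p+1/q=1$, and start gradient flow on (7) at a point with no zero coordinate. If it reaches $\mathcal L<1$, then $\mathcal L(w_t)\to0$ and $\varepsilon(w_t)\to\varepsilon^*$ for $\ell_q$ attacks. On every separable dataset, this happens from every sufficiently large multiple of $(1,\dots,1)$.*

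The proof is in Appendix B.

## 4 The Limits of Architecture Design

Trajectories of polynomial differential equations are usually transcendental, and the loss contains exponentials. Training could therefore conceivably select a norm with no algebraic description. It cannot, even when the initialization is chosen separately for each dataset.

**Theorem 4.1** (Only semialgebraic norms occur). *If a linear network of any depth is implicitly robust to $\|\cdot\|_*$ attacks, then $\|\cdot\|$ is semialgebraic.*

The proof is in Appendix C. It makes no smoothness or strict convexity assumption on the norm.

**Corollary 1** (Threat models that an architecture can supply). *An attack norm admits an implicitly robust linear network if and only if it is semialgebraic. For $d\ge2$, the $\ell_q$ attack admits one if and only if $q$ is rational or infinite.*

*Proof.* The first statement combines Theorems 3.1 and 4.1. If $\ell_q$ is semialgebraic and $q<\infty$, then so is the function $(1+t^q)^{1/q}-1$, which is asymptotic to $t^q/q$ as $t\downarrow0$. The leading exponent of a semialgebraic function is rational. ∎

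## 5 Examples

For common norms, the system in Lemma 3.2 is small and explicit.

**Spectral descent.** Let $\|\xi\|$ be the spectral norm of a $d_1\times d_2$ matrix. Put $N=d_1+d_2$ and $S(\xi)=\begin{pmatrix}0&\xi\\ \xi^\top&0\end{pmatrix}$. Take $h=(\rho,Y)$, with the quadratic equations
$$(\rho I-S(\xi))\,Y=I,\qquad\operatorname{tr}Y=1.$$
They have a unique solution with $\rho>\|\xi\|$. For this solution $Y\succ0$ and $1/N\le\operatorname{tr}Y^2\le1$. Differentiating gives
$$\langle\nabla\rho,v\rangle=\frac{\operatorname{tr}(Y^2S(v))}{\operatorname{tr}Y^2}\le\|v\|,\qquad \langle\nabla\rho,\xi\rangle=\rho-\frac1{\operatorname{tr}Y^2}\ge\rho-N,$$
so (2) holds. The linearized equations with right-hand side $(f_1,f_2)$ have the solution
$$\dot\rho=\frac{\operatorname{tr}(Yf_1)-f_2}{\operatorname{tr}Y^2},\qquad \dot Y=Yf_1-\dot\rho Y^2 .$$
Hence $J^{-1}$ is bounded, and we may take $\kappa=1$ and $M=16$.

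Gradient descent on $O(N^2)$ parameters thus maximizes the spectral margin, which is the implicit bias of spectral descent and Muon [15]. The multiclass exponential loss is covered by using the signed examples $(e_{y_i}-e_c)x_i^\top$ for $c\ne y_i$.

**Sign descent.** Use the same equations with $S(\xi)=\operatorname{diag}(\xi,-\xi)$ and diagonal $Y$. Gradient descent on $O(d)$ parameters then maximizes the $\ell_\infty$ margin, and is maximally robust to $\ell_1$ attacks.

**Rational exponents.** For $p=a/b\ge1$, take $\rho(\xi)=\big(\sum_i(1+\xi_i^2)^{p/2}\big)^{1/p}$. This function is convex, dominates $\|\xi\|_p$ and is $1$-Lipschitz for $\ell_p$, so (2) holds. It is computed by the positive solution of the triangular system
$$t_i^{2b}=1+\xi_i^2,\qquad t_0^a=\sum_{i=1}^d t_i^a,\qquad\rho=t_0^b .$$
Introducing variables for the intermediate powers makes the system quadratic. For fixed $p$, the network has $O(d)$ parameters.

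## 6 Related work

**Robustness and optimization bias.** The view that the optimizer, the architecture and the regularizer each select a threat model is due to Faghri et al. [3], building on robust optimization [12]. They analyze given architectures. We start from the threat model and ask whether an architecture exists. Our comparison of the log-loss with path length follows the analyses of boosting and steepest descent in [16, 2], where the first inequality in (1) also appears.

**Implicit bias of architectures.** Fully connected linear networks maximize the Euclidean margin [6]. Diagonal and convolutional networks favor sparsity in a fixed basis [4, 5]. For general homogeneous networks, gradient flow finds stationary points of a margin problem [14, 6], which need not be local optima [11]. Extensions cover quasi-homogeneous networks [17] and nearly homogeneous networks under a strong separation condition [18]. The network (3) is outside the latter regime: it has degree seven, but its output grows only linearly in $|\theta|$ during training.

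**Designing reparametrizations.** Amid and Warmuth [7] express several mirror flows as reparametrized gradient flows. Li et al. [8] do so for general Legendre potentials. Together with the implicit bias of mirror flow [19], this gives a wide family of margins, and it is the closest earlier result. It concerns continuous time and a smooth parametrization obtained from an existence theorem. Chou et al. [9] design coordinatewise reparametrizations for regression. We obtain a finite network of fixed depth, a guarantee for discrete steps, and a matching impossibility theorem.

**Representation costs.** Dai et al. [10] design architectures on which the least parameter norm equals a prescribed regularizer. Our results concern the training trajectory. We neither compute nor use a representation cost.

**Techniques.** Separating scale from direction is the idea of weight normalization [20]. The gate in (3) is a multiplicative form of the classical quadratic penalty. Lemma C.1 adapts the characteristic exponents of Kurdyka, Mostowski and Parusiński [21], which were studied at infinity by Grandjean [22]. Lemma C.3 is a version of the familiar principle that limits of conormal sets are isotropic.

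## 7 Conclusion

For semialgebraic norms, the robustness supplied by steepest descent can be supplied by the architecture, with ordinary gradient descent as the optimizer. For every other norm, no linear network trained by gradient flow can do so.

**Limitations.** Our networks are designed for the purpose. They use weight sharing with fixed real coefficients and a prescribed initialization. The admissible step size depends on the data, and the proved rate is slow. We do not bound the size of the network for a general semialgebraic norm, and we do not claim that depth seven is minimal. We do not know whether skip connections can always be removed. The converse is proved for gradient flow only. All guarantees concern robustness at the training points.

## A Proofs for the Seven-Layer Network

### A.1 Proof of Lemma 3.2

We use two classical results.

- **Approximation** [23]. If $f$ is a $C^1$ semialgebraic function on $\mathbb R^d$ and $\epsilon$ is a positive continuous semialgebraic function, then some Nash function $\tilde f$ satisfies $|f-\tilde f|+|\nabla f-\nabla\tilde f|<\epsilon$ everywhere.
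- **The Artin–Mazur theorem** [13, Theorem 8.4.4]. Every Nash function on $\mathbb R^d$ is the first coordinate of a Nash map whose graph is an open subset of a nonsingular real algebraic set of dimension $d$.

Let $\phi(\xi)=\min_v\{\|v\|+\frac12|\xi-v|^2\}$ be the Moreau envelope of the norm. It is nonnegative, convex, semialgebraic and $C^1$. It satisfies $\phi(0)=0$, $\phi(\xi)\ge\|\xi\|-C$ and $\|\nabla\phi\|_*\le1$. The convex function $\rho_0=\sqrt{1+\phi^2}$ therefore satisfies
$$\rho_0\ge\|\xi\|-C,\qquad\|\nabla\rho_0\|_*\le\phi/\rho_0<1,\qquad\langle\nabla\rho_0,\xi\rangle\ge\rho_0-1.$$
Approximate $\rho_0$ with tolerance $\epsilon=c(1-\phi/\rho_0)/(1+|\xi|)$ for a small $c>0$, and add a constant. The result is a Nash function $\rho$ satisfying (2).

Apply the Artin–Mazur theorem to $\rho$. Let $H$ be the resulting map, and let $G(\xi,h)$ be a vector of generators of the ideal of the algebraic set. By nonsingularity, the kernel of $DG$ along the graph of $H$ is the tangent space of that graph. Hence $\partial_hG$ is injective there. The square system $g=(\partial_hG)^\top G$ vanishes on the graph, where its Jacobian in $h$ is the invertible matrix $(\partial_hG)^\top\partial_hG$.

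Finally, reduce the degree to two by repeatedly introducing a new coordinate of $h$, together with an equation setting it equal to a product of two earlier variables. The new equations have a unit triangular Jacobian in the new variables. Eliminating those variables from the linearized system returns the old Jacobian, so invertibility is preserved. ∎

### A.2 Proof of Lemma 3.3

Until the last step, constants may depend on the norm, $g$, $H$ and $M$, but not on $\lambda$. Put $e=h-H(\xi)$ and
$$\Omega=\{\theta:\ \sigma>\lambda/2,\ \ r>\sigma^M/2,\ \ |e|<\sigma^{-3\kappa-1},\ \ r|E|^2<1\}.$$
This set is open and contains $\theta_0$.

**Step 1: the boundary.** On the closure of $\Omega$ we have $|E|\le r^{-1/2}\le2\sigma^{-M/2}$. For large $\lambda$, the components of $E$ give
$$|\sigma-\lambda-\rho(\xi)|\le1,\qquad s_i=\sigma^{2^i}\big(1+O(\sigma^{-2})\big). \tag{8}$$
By (2), $\|\xi\|\le\sigma-\lambda+1$. Since $|\xi-\sigma u|\le|E|$, it follows that $\|u\|\le1$. This proves (4). It also follows that $|H(\xi)|+|J(\xi)^{-1}|=O(\sigma^\kappa)$.

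As $g$ is quadratic, $g(\xi,h)=J(\xi)e+O(|e|^2)$. Thus $|e|\le C\sigma^\kappa(|E|+|e|^2)$. The last term can be absorbed because $|e|\le\sigma^{-3\kappa-1}$, and so
$$|e|\le C\sigma^{\kappa-M/2}\le C\sigma^{-3\kappa-2}.$$
Together with (8), this shows that the first three inequalities defining $\Omega$ remain strict on its closure. On the boundary we therefore have $r|E|^2=1$, and hence $F=0$.

**Step 2: lifting velocities.** We claim that for every $\theta\in\Omega$ and all vectors $v,f$, there is a velocity $\dot\theta$ with
$$r\dot u+\dot ru=v,\qquad\dot E=f,\qquad|\dot\theta|\le(1+C\lambda/\sigma)\|v\|+Cr^{9/8}|f|. \tag{9}$$

We express all unknowns in terms of $\tau=\dot\sigma/\sigma$. In the next three displays, the error terms involving $f$ are linear in $f$ and independent of $\tau$. The squaring equations and (8) give $\dot s_i/s_i=\mu_i\tau+O(|f|)$, where $\mu_i=2^i(1+O(\sigma^{-2}))$. Write $\mu=\mu_j$. The equations for $ru$ and for $\xi-\sigma u$ give
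$$\dot u=\frac vr-\mu\tau u+O(|f|),\qquad\frac{\dot\xi}\sigma=\frac vr-(\mu-1)\tau u+O(|f|).$$

The derivatives of $g$ at $(\xi,h)$ are $O(\sigma^\kappa)$, and differ by $O(|e|)$ from their values at $(\xi,H(\xi))$. Hence $\partial_hg$ is invertible, with inverse $J^{-1}+O(\sigma^{2\kappa}|e|)$. The equation for $g$ gives
$$\dot h=B\dot\xi+O(\sigma^\kappa|f|),\qquad B=DH(\xi)+O(\sigma^{3\kappa}|e|),\qquad|B|=O(\sigma^{2\kappa}).$$
In particular, the first row of $B$ is $\nu=\nabla\rho(\xi)+O(1/\sigma)$.

One equation remains, that for $\sigma-h_1-\lambda$. It reads
$$\Delta\,\tau=\frac{\langle\nu,v\rangle}r+O(\sigma^\kappa|f|),\qquad\Delta=1+(\mu-1)\langle\nu,u\rangle.$$
By (2), $\langle\nu,u\rangle\ge(\rho(\xi)-C)/\sigma$. Since $\rho\ge0$, we get $\Delta\ge1/2$ for large $\lambda$, so the system is solvable. By (8) we also have $1-\langle\nu,u\rangle\le C\lambda/\sigma$. Therefore
$$\frac\mu\Delta=1+\frac{(\mu-1)(1-\langle\nu,u\rangle)}{\Delta}\le1+\frac{C\lambda}\sigma .$$
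Using $\|\nu\|_*\le1+C/\sigma$, we obtain
$$|\dot r|\le(1+C\lambda/\sigma)\|v\|+Cr\sigma^\kappa|f|.$$
All other coordinates of $\dot\theta$ are $O\big(r^{1/2}(|v|/r+\sigma^\kappa|f|)\big)$, because $\sigma^{2\kappa+1}$ and $s_0,\dots,s_{j-1}$ are $O(r^{1/2})$. Since $r^{-1/2}=O(1/\sigma)$ and $\sigma^\kappa=O(r^{1/8})$, this proves (9).

**Step 3: opening the gate.** Apply (9) with $v=0$ and $f=-E$. We obtain a velocity $X_1$ with $|X_1|\le Cr^{5/8}$. Its $r$-component $\dot r_1$ satisfies $|\dot r_1|\le r$ for large $\lambda$. Along $X_1$,
$$\dot\chi=(1-\chi)(2-\dot r_1/r)\ge1-\chi,\qquad\dot F=F\,\dot\chi/\chi .$$
Now (6) follows from $\chi\le1$ and $|DF^\top\delta|\,|X_1|\ge|\langle\delta,\dot F\rangle|$.

**Step 4: moving at constant gate.** Choose $v$ with $\|v\|=1$ and $\langle\delta,v\rangle=\|\delta\|_*$. Apply (9) with this $v$ and $f=0$ to obtain $X_2$, with $r$-component $\dot r_2=O(1)$. Along $X_2$ we have $\dot\chi=-(1-\chi)\dot r_2/r$. Consequently, along
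$$X=X_2+\frac{\dot r_2/r}{2-\dot r_1/r}\,X_1$$
we have $\dot\chi=0$ and $\dot F=\chi v$. Moreover $|X|\le1+C\lambda/\sigma+Cr^{-3/8}$. Now fix $\lambda$. By (8), $|X|\le1+Cr^{-1/M}$, which proves (5). ∎

### A.3 Proof of Theorem 3.1

Fix a separable dataset. Constants $c,C>0$ may now depend on it and on the network. Regard $A$ as a function of $\theta$, so that $\nabla A=DF^\top\delta$ with $\delta$ as in Lemma 2.2. Let $A_0=-\log n$ and $r_0$ be the initial values of $A$ and $r$, and let $Z=\max_i\|z_i\|_*$. Since $\mathcal L(w)\ge ne^{-Z\|w\|}$, inequality (4) gives
$$A-A_0\le Zr\chi\quad\text{on }\Omega. \tag{10}$$

Call a piecewise $C^1$ curve starting at $\theta_0$ an *ascent path* if $A'\ge\frac12|\nabla A|$ along it. The prime denotes differentiation in arc length $\ell$. The constants in Steps 1–3 are the same for all ascent paths. Since $r$ is a coordinate, we always have $r\le r_0+\ell$.

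**Step 1: ascent paths stay in the tube and separate the data.** Choose a ball of radius $\ell_0$ about $\theta_0$, contained in $\Omega$, on which $\chi\ge1/2$. By (1) and (5), $|\nabla A|\ge c$ on this ball. Thus $A>A_0$ for $\ell>0$, and $A\ge A_0+c$ for $\ell\ge\ell_0$. On $\partial\Omega$ we have $A=A_0$, so the path never leaves $\Omega$.

For $\ell\ge\ell_0$, (10) gives $\chi\ge c/r$, and then (5) gives $|\nabla A|\ge c/(r_0+\ell)$. The integral of this bound diverges. Hence there is a constant $\ell_1$ such that $A\ge1$ whenever $\ell\ge\ell_1$.

**Step 2: a rough length bound.** Let $\ell\ge\ell_1$. Use (5) when $\chi\ge1/2$, and use (6) with $\langle\delta,F\rangle\ge A$ otherwise. This gives
$$|\nabla A|\ge c\min\{1,\ Ar^{-5/8}\}. \tag{11}$$
Therefore $1\le CA'(1+r^{5/8}/A)$. Integrating and applying Young's inequality,
$$\ell-\ell_1\le CA+C(r_0+\ell)^{5/8}\log A\le CA+\tfrac12(r_0+\ell)+C(\log A)^{8/3}.$$
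Hence $\ell\le CA$ for $\ell\ge\ell_1$. Along the whole path,
$$\ell\le C(1+A-A_0). \tag{12}$$
For $\ell\ge\ell_1$, (10) and (12) show that $cA\le r\le CA$. With (11) and Step 1, it follows that $|\nabla A|\ge c$ along the whole path.

**Step 3: a sharp gradient bound.** Let $\ell\ge\ell_1$ and suppose that $|\nabla A|<\varepsilon^*$. Then (6) gives $1-\chi\le CA^{-3/8}$. Since $\alpha\le3/8$, (1) and (5) give $|\nabla A|\ge\varepsilon^*(1-CA^{-\alpha})$. Using also $|\nabla A|\ge c$, we conclude that in all cases
$$\frac1{|\nabla A|}\le\frac{1+CA^{-\alpha}}{\varepsilon^*}\qquad(\ell\ge\ell_1). \tag{13}$$

**Step 4: gradient descent traces an ascent path.** The update is $\theta_{t+1}=\theta_t+\eta e^{-A_t}\nabla A(\theta_t)$, where $A_t=A(\theta_t)$. Suppose that the polygon through $\theta_0,\dots,\theta_t$ is an ascent path.

The gradient and Hessian of $A$ are bounded everywhere by $C(1+|\theta|)^{12}$. By (12), on the unit ball about $\theta_t$ they are bounded by $K_t=C(1+A_t-A_0)^{12}$. Put
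$$\beta_t=\eta e^{-A_t}K_t\le C\eta e^{-A_t/2}.$$
Since $A_t\ge A_0$, we can choose $\eta_0$, independently of $t$, so that $\beta_t\le1/3$. The next step then has length at most one, and along it
$$|\nabla A-\nabla A(\theta_t)|\le\beta_t|\nabla A(\theta_t)|.$$
It follows that
$$A'\ge(1-\beta_t)|\nabla A(\theta_t)|\ge\frac{1-\beta_t}{1+\beta_t}|\nabla A|\ge\tfrac12|\nabla A|.$$
By induction, the whole polygon is an ascent path.

A single step increases $A$ by at most $\eta e^{-A_t}K_t^2\le C$. The last display therefore also gives
$$A'\ge\frac{|\nabla A|}{1+Ce^{-A/2}}. \tag{14}$$
Furthermore, $A_{t+1}-A_t\ge c\eta e^{-A_t}$, so $e^{A_{t+1}}-e^{A_t}\ge c\eta$. Thus $\mathcal L(w_t)=O(1/t)$.

Gradient flow has $A'=|\nabla A|$, so it also traces an ascent path satisfying (14). It has $\frac d{dt}e^A=|\nabla A|^2\ge c$, which gives the same bound on the loss.

**Step 5: the margin.** Integrating $d\ell=dA/A'$ with (13) and (14) yields
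$$\|w_t\|\le r_0+\ell\le\frac{A_t+CA_t^{1-\alpha}}{\varepsilon^*}$$
for large $t$. By (1),
$$\varepsilon(w_t)\ge\frac{A_t}{\|w_t\|}\ge\varepsilon^*-CA_t^{-\alpha}.$$
Since $A_t\ge\log t-O(1)$, the theorem follows. ∎

## B Proof of Theorem 3.5

Write
$$R=|\theta|,\quad S=\sum_ju_j^{2a},\quad Q=R^{2a}-S,\quad v_j=u_j^{2b}Q^m,\quad L=2b+2am .$$
Then $w_i=v_i-v_{d+i}$ and $\|w\|_p\le\|v\|_p=S^{1/p}Q^m$. Extend the vector $\delta$ of Lemma 2.2 by $\delta_{d+i}=-\delta_i$, and put $f=\sum_j\delta_jv_j=\langle\delta,w\rangle$.

The coordinate hyperplanes are invariant under the flow, so no coordinate vanishes and $Q>0$. Rescale time so that $\dot\theta=\nabla A$. Then
$$\frac{\dot u_j}{u_j}=2b\,\delta_ju_j^{2b-2}Q^m+\frac{2amf}Q\big(R^{2a-2}-u_j^{2a-2}\big),\qquad\frac{\dot s}s=\frac{2amf}QR^{2a-2},\qquad\frac{\dot R}R=\frac{Lf}{R^2}.$$
Consider times after the loss has fallen below one, so that $f>0$. Put $\gamma=pmS/Q$. By Theorem 3.4, $\theta/R$ converges to a point where $F\neq0$. Hence $Q/R^{2a}$ has a positive limit, and $\gamma$ has a finite limit $\bar\gamma$.

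**The coordinate $s$ remains comparable to $R$.** The equations above give
$$\frac d{dt}\log\frac{|s|}R=\frac{2b}L(\gamma-1)\frac d{dt}\log R .$$
Since $|s|\le R$ and $R$ increases to infinity, $\bar\gamma\le1$. Therefore
$$\lim\frac S{R^{2a}}\le\frac1{1+pm}<(2d)^{1-a}.$$
If $s/R\to0$, the power mean inequality would make this limit at least $(2d)^{1-a}$. So $|s|/R$ has a positive limit. As $f\le CR^L$, at late times
$$s^{2b-2}Q^m\ge cR^{L-2}\ge c\,\frac d{dt}\log R .$$
The integral of the left-hand side thus diverges.

**A potential function.** Let $w^*$ be maximally robust with $\|w^*\|_p=1$. Let $v^*\in\mathbb R^{2d}$ list its positive and negative parts, so that $v^*\ge0$ and $\|v^*\|_p=1$. Direct substitution gives
$$\frac d{dt}\Big(\frac s{u_j}\Big)^{2b-2}=-4b(b-1)\,s^{2b-2}Q^m\left[\delta_j-\frac{\gamma f}{\|v\|_p}\Big(\frac{v_j}{\|v\|_p}\Big)^{p-1}\right].$$
We have $\sum_jv_j^*\delta_j\ge\varepsilon^*$. By Hölder's inequality, $\sum_jv_j^*(v_j/\|v\|_p)^{p-1}\le1$. Hence the nonnegative function $\Phi=\sum_jv_j^*(s/u_j)^{2b-2}$ satisfies
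$$\dot\Phi\le-4b(b-1)\,s^{2b-2}Q^m\Big[\varepsilon^*-\frac{\gamma f}{\|v\|_p}\Big].$$
By (1), $f=\min_i\langle w,z_i\rangle+O(1)$, so the bracket converges. Its limit cannot be positive, because $\Phi\ge0$ and the prefactor has a divergent integral. We conclude that
$$\varepsilon^*\le\bar\gamma\lim\frac f{\|v\|_p}\le\lim\varepsilon(w_t).$$

**Large initializations.** At $\mathbf 1=(1,\dots,1)$ we have $F=0$, and $DF$ is onto. By homogeneity and (1), $|\nabla A|\ge c\lambda^{L-1}\varepsilon^*$ on a ball of radius $c\lambda$ about $\lambda\mathbf 1$. The flow must leave this ball. By the time it does, $A\ge-\log n+c^2\lambda^L\varepsilon^*$, which is positive for large $\lambda$. ∎

## C Proof of Theorem 4.1

We may assume $d\ge2$. We use the following standard properties of semialgebraic sets [13]:

- Sets defined by first-order formulas over the reals are semialgebraic.
- Curve selection, semialgebraic choice and finite Nash stratification hold. Also $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$.
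- A positive semialgebraic function of $R$ satisfies $\psi\sim cR^l$ and $R\psi'/\psi\to l$ as $R\to\infty$, for some $c>0$ and rational $l$. A bounded semialgebraic function satisfies $R\psi'\to0$.

We also use a consequence of Puiseux's theorem with a parameter [24]. If $\psi(s,R)$ is semialgebraic and has a finite limit $\psi_\infty(s)$ as $R\to\infty$ for every $s$ in an interval, then $\partial_s\psi(s,R)\to\psi_\infty'(s)$ for all but finitely many $s$.

### C.1 Growth Exponents

Let $F$ have degree $L$. For $\theta\ne0$ and $\delta\in\mathbb R^d$, write $R=|\theta|$ and $f=\langle\delta,F(\theta)\rangle$. Let $P_\theta$ be the orthogonal projection onto $\theta^\perp$. When $f>0$, define
$$a=\frac{\langle\theta,DF^\top\delta\rangle}f,\qquad b=\frac{R\,|P_\theta DF^\top\delta|}f .$$
Call a sequence of pairs $(\delta,\theta)$ *regular* if $R\to\infty$, $f>0$, and $\delta$, $|F|/f$, $a$ and $b$ are bounded.

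**Lemma C.1.** *The set $\mathcal E$ of limits of $a$ along regular sequences is a finite set of rationals. Along a regular sequence with $a\to l$, the ratio $f/R^l$ stays bounded away from zero and infinity.*

*Proof.* Given such a sequence, curve selection provides a semialgebraic curve $(\delta(R),\theta(R))$ with $|\theta(R)|=R$, with the same bounds, and with $a\to l$. Write $\theta=R\bar\theta$. Then
$$\Big|\frac{Rf'}f-a\Big|\le b\,R|\bar\theta'|+\frac{|F|}f\,R|\delta'|\longrightarrow0 .$$
So $l$ is rational and $f\sim cR^l$ along the curve, with $c>0$. The set $\mathcal E$ is first-order definable, and a semialgebraic set of rationals is finite.

If $f/R^l$ tended to zero or infinity along a subsequence, we could select the curve to have this property too, since $R^l$ is semialgebraic. This would contradict $f\sim cR^l$. ∎

### C.2 The Flow Is Asymptotically Radial along a Subsequence

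**Lemma C.2.** *Suppose that gradient flow on a separable dataset has $\mathcal L(w_t)\to0$ and $\varepsilon(w_t)\to\varepsilon^*$. Put $\delta_t=\nabla A(w_t)$. Along some sequence of times tending to infinity, $(\delta_t,\theta_t)$ is regular and $b\to0$.*

*Proof.* We have $A\to\infty$ and $R\to\infty$. By (1), $A\le f\le A+\log n$. The vector $\delta_t$ is bounded, and $|F|/f$ is eventually bounded because $\varepsilon^*>0$. Rescale time so that $\dot\theta=(R^2/f)\nabla A$. Then
$$\frac d{dt}\log R=a,\qquad\frac d{dt}\log A=\frac fA(a^2+b^2)\ge a^2+b^2 .$$
Let $\omega=\log A/\log R$. Eventually $0<\omega\le L+1$. Put $B=2(L+1)$.

Suppose the lemma fails. Then there is $\beta\in(0,1]$ such that, at late times, $a^2+b^2\le B^2$ implies $b\ge\beta$. We bound $\omega a$ in two cases.

- If $a^2+b^2\ge B^2$, then $\omega a\le\frac12(a^2+b^2)$.
- Along the times with $a^2+b^2\le B^2$, Lemma C.1 gives $\omega-a\to0$. At such times, eventually
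$$\omega a\le a^2+\frac{\beta^2}2\le\Big(1-\frac{\beta^2}{2B^2}\Big)(a^2+b^2).$$

So there is $c\in(0,1)$ with $\omega a\le(1-c)\frac d{dt}\log A$ at all late times. Consequently,
$$\frac d{dt}\log\omega=\frac{\frac d{dt}\log A-\omega a}{\log A}\ge c\,\frac d{dt}\log\log A .$$
This forces $\omega\to\infty$, a contradiction. ∎

### C.3 The Possible Limits Have Dimension at Most $d$

For $l\in\mathcal E$, let $X_l$ be the set of pairs $(\delta,v)$ with $\langle\delta,v\rangle>0$ for which some sequence satisfies
$$R_k=|\theta_k|\to\infty,\qquad\delta_k\to\delta,\qquad\frac{F(\theta_k)}{R_k^l}\to v,\qquad R_k^{1-l}P_{\theta_k}DF(\theta_k)^\top\delta_k\to0 .$$
This set is semialgebraic and depends only on the network.

**Lemma C.3.** *The one-form $\langle\delta,dv\rangle$ vanishes on every Nash manifold contained in $X_l$. In particular, $\dim X_l\le d$.*

*Proof.* Let $(\delta(s),v(s))$ be a Nash curve in $X_l$. For each $s$ and $R$, minimize
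$$|\tilde\delta-\delta(s)|+\big|R^{-l}F(R\bar\theta)-v(s)\big|+R^{1-l}\big|P_{\bar\theta}DF(R\bar\theta)^\top\tilde\delta\big|$$
over $\tilde\delta\in\mathbb R^d$ and unit vectors $\bar\theta$. Choose the minimizers $\tilde\delta(s,R)$ and $\bar\theta(s,R)$ semialgebraically. For fixed $s$, the minimum is semialgebraic in $R$ and has lower limit zero, so it tends to zero. The bounded semialgebraic function $\bar\theta(s,R)$ also has a limit.

Put $\tilde v=R^{-l}F(R\bar\theta)$. For all but finitely many $s$, we have $\partial_s\tilde v\to v'(s)$, and $\partial_s\bar\theta$ stays bounded as $R\to\infty$. Since $\partial_s\bar\theta\perp\bar\theta$,
$$\langle\delta(s),v'(s)\rangle=\lim_{R\to\infty}\langle\tilde\delta,\partial_s\tilde v\rangle=\lim_{R\to\infty}\big\langle R^{1-l}P_{\bar\theta}DF^\top\tilde\delta,\ \partial_s\bar\theta\big\rangle=0 .$$
By continuity this holds for all $s$. Every tangent vector to a Nash manifold is tangent to a Nash curve in it, which proves the first claim.

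Taking the exterior derivative, the symplectic form $\sum_id\delta_i\wedge dv_i$ vanishes on each stratum of $X_l$. A subspace of $\mathbb R^{2d}$ on which this form vanishes has dimension at most $d$. ∎

### C.4 Recovering the Norm

Write $N=\|\cdot\|_*$, and consider the dual pairs of attacks and classifiers,
$$\Gamma=\{(\delta,w):\ \langle\delta,w\rangle=1=N(\delta)\|w\|\}.$$
The fiber of $\Gamma$ over $\delta\neq0$ is $\partial N(\delta)/N(\delta)$.

The set $\Gamma$ is closed and is a topological manifold of dimension $d$. Indeed, let $K$ be the unit ball of $\|\cdot\|$ and $B_2$ the Euclidean unit ball. The map
$$(\delta,w)\mapsto\Big(\|w\|,\ \frac w{\|w\|}+\frac\delta{|\delta|}\Big)$$
is a homeomorphism onto $(0,\infty)\times\partial(K+B_2)$. Its inverse is obtained from the nearest-point projection onto $K$.

Let $\pi(\delta,v)=(\delta,v/\langle\delta,v\rangle)$. Put $\Sigma_0=\bigcup_{l\in\mathcal E}\pi(X_l)$ and let $\Sigma$ be its closure. By Lemmas C.1 and C.3, $\Sigma$ is semialgebraic of dimension at most $d$.

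**Step 1: $\Gamma\subset\Sigma$.** Fix $(\delta,w)\in\Gamma$ and $\tau>0$. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $w^\perp$, and take the signed examples $\delta\pm\tau e_i$. The unnormalized margin of a classifier $w'\neq0$ on this dataset is
$$\langle\delta,w'\rangle-\tau\max_i|\langle e_i,w'\rangle|\le N(\delta)\|w'\|.$$
Equality holds exactly when $w'$ is a positive multiple of $w$. The dataset is thus separable, and $w$ gives its unique maximally robust direction. By implicit robustness, some gradient flow has vanishing loss and converges in direction to $w$.

Apply Lemmas C.2 and C.1 to this flow and pass to a subsequence. We obtain $l\in\mathcal E$ and $(\delta',v)\in X_l$, where $v$ is a positive multiple of $w$ and $\delta'$ lies in the convex hull of the examples. Then $|\delta'-\delta|\le\tau$ and $\langle\delta',w\rangle=1$. So $(\delta',w)\in\Sigma_0$, and letting $\tau\to0$ proves the claim.

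**Step 2: $\Gamma$ is semialgebraic.** Choose a closed semialgebraic set $\Sigma'\subset\Sigma$ of dimension less than $d$ such that $\Sigma\setminus\Sigma'$ is a $d$-manifold. The set $\Gamma\setminus\Sigma'$ is closed in this manifold. It is also open in it, by invariance of domain. It is therefore a union of some of the finitely many connected components, and so is semialgebraic.

The set $\Sigma'$ contains no topological $d$-ball. Hence $\Gamma$ is the closure of $\Gamma\setminus\Sigma'$, and is semialgebraic too.

**Step 3: $N$ is semialgebraic.** Since $\dim(\Sigma\setminus\Sigma_0)<d$, every $\delta$ outside a semialgebraic set of dimension less than $d$ admits $l$ and $v$ with $(\delta,v)\in X_l$ and $\pi(\delta,v)\in\Gamma$. By Step 2, these can be chosen semialgebraically. On a dense open semialgebraic set $U$, the chosen $l$ is locally constant and the chosen $v(\delta)$ is Nash.

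Put $\psi(\delta)=\langle\delta,v(\delta)\rangle>0$. Lemma C.3, applied to the graph of $v$, gives $\nabla\psi=v$. Therefore
$$\nabla\log\psi(\delta)\in\frac{\partial N(\delta)}{N(\delta)}\qquad(\delta\in U).$$
The locally Lipschitz function $\log N-\log\psi$ thus has zero gradient almost everywhere on $U$. So $N$ is a constant multiple of $\psi$ on each of the finitely many components of $U$. The graph of $N$ is the closure of its graph over $U$, and is therefore semialgebraic. By duality, so is $\|\cdot\|$. ∎
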